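# Exchange Graphs for Submodular Flows on Measurable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite ground set, extremality and optimality of a submodular flow are decided by the cycles of one auxiliary graph, made of residual arcs and exchange arcs. Yu, Zhang and Zhou recently introduced submodular flows and residual graphs on standard Borel spaces. We ask whether exchange arcs also have a measurable counterpart, and show that in general they do not. A generic Lipschitz submodular function on an atomless probability space admits no nonzero measure of exchange arcs at any of its bases. Consequently both cycle criteria fail, already when the network is a perfect matching.

We also determine how fast exchange arcs can be lost as the ground set grows. On $n$ points, a fraction $\Omega(1/\sqrt{\log n})$ of the mass of any two-sided perturbation of a base can be moved by exchanges that may be performed independently of one another. Reed–Muller codes show that this order is best possible. As an application, every symmetric submodular function on $n$ points is within a factor $O(\sqrt{\log n})$ of a maximum of graph cut functions, and this is sharp.

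## 1. Introduction

Cycles in a residual graph are the basic certificates of network flow theory. They play the same role for the submodular flows of Edmonds and Giles [EG77], once the residual graph is enlarged. Here the boundary $x=\partial\mu$ of a flow $\mu$ must lie in the base polytope of a submodular function $\varphi$. A pair $(u,v)$ is an **exchange arc** if $x+\varepsilon(\delta_u-\delta_v)$ stays in that polytope for some $\varepsilon>0$. A feasible flow can be improved exactly when residual arcs and exchange arcs combine into a cycle of negative cost. It fails to be extreme exactly when they combine into a cycle that changes the flow and can be traversed in both directions. See [Fuj05] for the finite theory.

Lovász developed flows on measurable spaces [Lov21], where a weighted digraph becomes a measure on $J\times J$, and submodular functions on $\sigma$-algebras [Lov23]. Yu, Zhang and Zhou [YZZ26] combined the two. Their characterization of extreme submodular flows [YZZ26, Theorem 4.4] has two parts: a measurable residual graph must be acyclic, and three base polytopes must meet only in zero. In the finite theory, exchange arcs absorb the polytope condition into the acyclicity condition. This suggests the following question.

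> *Can the measurable residual graph be enlarged by exchange arcs so that its cycles alone decide extremality and optimality?*

For measurable matroids, Bérczi, Imolay and Schweitzer [BIS26] observe that exchanging single elements has no effect on a measure, and they work without an exchange graph. This does not settle the question, because single residual arcs are typically null as well. The natural candidate is a *measure* of exchange arcs. We call a measure $\xi\ge0$ on pairs of distinct points an **exchange measure** at a base $x$ if $x+\partial\theta$ is a base whenever $0\le\theta\le\xi$. Equivalently,
$$\xi(X\times X^c)\le\varphi(X)-x(X)\qquad\text{for all Borel sets }X.$$
With this definition both cycle criteria hold on finite sets, and they hold on every standard Borel space when $\varphi$ is a cut function (Proposition 3.3).

The first main result is that the answer is nevertheless negative. By Theorem 3.5, a generic Lipschitz submodular function has no nonzero exchange measure at any base. Theorem 3.8 turns this into a network with an infinite-dimensional set of feasible flows, none of which has an augmenting cycle. The obstruction differs from that of Kun [Kun21] and Kun and Tóth [KT25], whose graphings have many arcs but few circulations. Here the arcs themselves are missing.

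The second main result is quantitative. Suppose that $|J|=n$ and that $x+\nu$ and $x-\nu$ are bases. Theorem 4.2 provides a symmetric exchange measure at $x$ that matches mass at least
$$\frac{\nu_+(J)}{100\sqrt{\ln n}}$$
between the positive and negative parts of $\nu$. This is optimal up to the constant.

The closest earlier result that we know is Razborov's theorem [Raz92] that a submodular complexity measure on Boolean functions of $m$ variables is $O(m)$. After duality and random sampling, his argument leads to the order $1/\log n$ for symmetric functions. We reach the optimal order, without symmetry, by smoothing the Choquet integral. The method is modeled on Slepian's comparison inequality [Sle62] and uses Stein's integration by parts [Ste86].

There are two applications. Devanur, Dughmi, Schwartz, Sharma and Singh [DDSSS13] showed that approximating a symmetric submodular function by one cut function costs a factor $\Theta(n)$ in the worst case. For a maximum of cut functions, Corollary 5.1 gives $\Theta(\sqrt{\log n})$. Corollary 5.2 shows that our measurable counterexample loses its exchange arcs along finite partitions at the fastest possible rate.

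Section 2 collects notation and standard facts. Section 3 answers the question above, Section 4 proves the finite bound, and Section 5 contains the applications.

## 2. Preliminaries

### 2.1. Measurable flows and base polytopes

We follow the terminology of [Lov21, YZZ26]. Throughout, $(J,\mathcal B)$ is a standard Borel space, possibly finite. For a finite signed measure $\nu$ with Jordan decomposition $\nu_+-\nu_-$, put $|\nu|=\nu_++\nu_-$. We write $\|\nu\|$ for the total mass of $|\nu|$, and $\nu(f)$ for $\int f\,d\nu$.

**Definition 2.1** (Flows and cut functions). A **flow** is a finite signed measure $\mu$ on $J\times J$. Its marginals are $\mu^1,\mu^2$, and $\mu^*$ is its image under $(u,v)\mapsto(v,u)$. Its **boundary** is $\partial\mu=\mu^1-\mu^2$, so that
$$\partial\mu(X)=\mu(X\times X^c)-\mu(X^c\times X).$$
A flow with zero boundary is a **circulation**. Flows $\alpha\le\beta$ determine the **cut function**
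$$\kappa_{\alpha,\beta}(X)=\beta(X\times X^c)-\alpha(X^c\times X).$$
For $\xi\ge0$ we abbreviate $\kappa_{0,\xi}$ to $\kappa_\xi$.

**Definition 2.2** (Bases and submodular flows). By a **submodular function** we always mean a bounded function $\varphi\colon\mathcal B\to\mathbb R$ that is continuous under pointwise convergence of indicators and satisfies
$$\varphi(\emptyset)=\varphi(J)=0,\qquad \varphi(X\cap X')+\varphi(X\cup X')\le\varphi(X)+\varphi(X').$$
It is **symmetric** if $\varphi(X)=\varphi(X^c)$ for all $X$. A **base** is a finite signed measure $x\le\varphi$ with $x(J)=0$, and $\mathsf{bmm}(\varphi)$ is the set of bases. For a finite Borel partition $\mathcal P$, the **quotient** $\varphi/\mathcal P$ is the restriction of $\varphi$ to unions of classes, viewed as a submodular function on the set of classes.

A **submodular network system** is a tuple $(J,\mathcal B,\alpha,\beta,\varphi)$ with $\alpha\le\beta$. Its set of feasible flows is
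$$\mathcal F_\varphi=\{\mu:\ \alpha\le\mu\le\beta,\ \partial\mu\in\mathsf{bmm}(\varphi)\}.$$

If $\varphi$ is symmetric, then $\varphi\ge0$ and $\mathsf{bmm}(\varphi)=-\mathsf{bmm}(\varphi)$.

**Lemma 2.3** ([YZZ26, Lemmas 3.3 and 3.4]). *For flows $\alpha\le\beta$, the function $\kappa_{\alpha,\beta}$ is submodular, and $\mathsf{bmm}(\kappa_{\alpha,\beta})=\{\partial\omega:\alpha\le\omega\le\beta\}$.*

### 2.2. Two operations on submodular functions

The first operation is partial minimization.

**Lemma 2.4.** *Let $F$ be a submodular function on a finite set $I$, let $W\colon2^I\to\mathcal B$ preserve unions and intersections, and let $w\ge0$ be a finite measure on $J$. Then*
$$\rho(X)=\min_{S\subseteq I}\big[F(S)+w(X\triangle W(S))\big]$$
*satisfies the submodular inequality, and $|\rho(X)-\rho(X')|\le w(X\triangle X')$.*

*Proof.* Let $S,S'$ be minimizers for $X,X'$, with images $W,W'$. Use $S\cap S'$ for $X\cap X'$ and $S\cup S'$ for $X\cup X'$. The first claim follows from the submodularity of $F$ and the inequality
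$$w\big((X\cap X')\triangle(W\cap W')\big)+w\big((X\cup X')\triangle(W\cup W')\big)\le w(X\triangle W)+w(X'\triangle W'),$$
which holds pointwise for the indicators. The second claim is the triangle inequality. ∎

The second operation is smoothing. Let $J$ be finite and let $\rho$ be submodular. Its **Choquet integral** satisfies
$$\hat\rho(f):=\int_{-\infty}^\infty\rho(\{f\ge t\})\,dt=\max\{x(f):x\in\mathsf{bmm}(\rho)\},\qquad f\in\mathbb R^J, \tag{2.1}$$
by the greedy algorithm [Lov83]. In particular $\hat\rho$ is Lipschitz, subadditive and positively homogeneous. It is unchanged by adding a constant to $f$, and $\hat\rho(\mathbf 1_X)=\rho(X)$.

**Lemma 2.5.** *For every $\varepsilon>0$ there is a smooth convex function $\Phi$ on $\mathbb R^J$, with bounded first and second derivatives, such that $|\Phi-\hat\rho|\le\varepsilon$ and the Hessian form of $\Phi$ at each point $h$ is*
$$Q_h(g)=\sum_{\{u,v\}}b_h(u,v)\,(g(u)-g(v))^2\qquad\text{with }b_h(u,v)\ge0.$$

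*Proof.* Submodularity of $\rho$, applied to level sets, gives $\hat\rho(f\wedge g)+\hat\rho(f\vee g)\le\hat\rho(f)+\hat\rho(g)$. Let $\Phi$ be the convolution of $\hat\rho$ with a smooth probability density of sufficiently small compact support. It is convex, is within $\varepsilon$ of $\hat\rho$, and has bounded first and second derivatives.

It also inherits the inequality above, so $b_h(u,v):=-\partial_u\partial_v\Phi(h)\ge0$ for $u\ne v$. Finally, $\Phi$ is invariant under adding constants, so every row of its Hessian sums to zero. This gives the formula for $Q_h$. ∎

### 2.3. Reed–Muller codes

Let $k=2r+1$, $V=\mathbb F_2^k$ and $M=2^{k-1}$. Let $A\subseteq V$ be the set of vectors of Hamming weight at most $r$, and put $B=V\setminus A$. Then $|A|=|B|=M$.

The polynomial functions $V\to\mathbb F_2$ of degree at most $r$ form a space of dimension $M$, a Reed–Muller code. Let $\operatorname{rk}(S)$ be the dimension of the space of their restrictions to $S\subseteq V$. This is the rank function of a binary matroid, so
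$$c(S)=\operatorname{rk}(S)+\operatorname{rk}(V\setminus S)-M$$
is a symmetric submodular function on $V$. A **hyperplane** will always mean an affine hyperplane of $V$. Its complement is again a hyperplane.

The next lemma rests on standard properties of these codes; see [MS77, Chapter 13].

**Lemma 2.6.** *The following hold.*

1. $c(S)\ge\big||S\cap A|-|S\cap B|\big|$ *for all $S\subseteq V$.*
2. $c(H)\le M/\sqrt k$ *for every hyperplane $H$.*
3. *For distinct $p,p'\in V$, a uniformly random hyperplane contains $p$ and omits $p'$ with probability at least $1/4$.*

*Proof.* (1) Evaluating the multilinear monomials of degree at most $r$ at the points of $A$ gives a unitriangular matrix. Hence $A$ is independent in the matroid. So is $B=A+(1,\dots,1)$, because the code is translation invariant. Therefore
$$c(S)\ge|S\cap A|+|B\setminus S|-M=|S\cap A|-|S\cap B|,$$
and the same holds with $A$ and $B$ interchanged.

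(2) The restrictions to $H$ are the polynomial functions of degree at most $r$ in $2r$ variables. Thus $\operatorname{rk}(H)=\frac12\big(M+\binom{2r}r\big)$, and
$$c(H)=\binom{2r}r\le\frac{4^r}{\sqrt{2r+1}}=\frac M{\sqrt k}.$$

(3) More than half of the nonzero linear forms distinguish $p$ from $p'$. For each of these, one of its two level sets contains $p$ and omits $p'$. ∎

## 3. Measurable exchange graphs: cycle criteria and nonexistence

**Definition 3.1** (Exchange measures). Let $x\in\mathsf{bmm}(\varphi)$. An **exchange measure at $x$** is a flow $\xi\ge0$ that vanishes on the diagonal and satisfies $x+\partial\theta\in\mathsf{bmm}(\varphi)$ for all $0\le\theta\le\xi$. It is an **exchange graph** if $\xi=\xi^*$. The function $\varphi$ is **exchange-free** if zero is the only exchange measure at each of its bases.

The maximum of $\partial\theta(X)$ over $0\le\theta\le\xi$ is $\kappa_\xi(X)$, attained by restricting $\xi$ to $X\times X^c$. So the condition on $\xi$ is equivalent to
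$$\kappa_\xi\le\varphi-x. \tag{3.1}$$

**Definition 3.2** (Augmenting cycles). Let $\mu\in\mathcal F_\varphi$. An **augmenting cycle** at $\mu$ is a pair $(\gamma,\theta)$ with the following properties:

- $\gamma$ is a nonzero flow with $\alpha\le\mu+\gamma\le\beta$;
- $\theta$ is an exchange measure at $\partial\mu$;
- $\gamma+\theta^*$ is a circulation, that is, $\partial\gamma=\partial\theta$.

It is **reversible** if, in addition, $\alpha\le\mu-\gamma\le\beta$ and $\theta+\theta^*$ is an exchange graph at $\partial\mu$.

### 3.1. The cycle criteria

The question in the introduction asks whether the following statements hold for all $\mu\in\mathcal F_\varphi$ and all bounded measurable costs $v$.

- **(E)** $\mu$ is extreme in $\mathcal F_\varphi$ if and only if it has no reversible augmenting cycle.
- **(O)** $\mu$ minimizes the cost $\mu(v)$ if and only if it has no augmenting cycle with $\gamma(v)<0$.

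An augmenting cycle gives $\mu+\gamma\in\mathcal F_\varphi$, and a reversible one gives $\mu\pm\gamma\in\mathcal F_\varphi$. Hence the "only if" parts always hold. The finite case of the next proposition is classical.

**Proposition 3.3.** *If $J$ is finite, or if $\varphi$ is a cut function, then (E) and (O) hold.*

*Proof.* Let $\gamma\neq0$ and $\mu+\gamma\in\mathcal F_\varphi$. It suffices to extend a positive multiple of $\gamma$ to an augmenting cycle, and to make this cycle reversible when also $\mu-\gamma\in\mathcal F_\varphi$. Put $\psi=\varphi-\partial\mu\ge0$ and $\nu=\partial\gamma$, so that $\nu\le\psi$.

*Finite $J$.* Call $X$ tight if $\psi(X)=0$. Tight sets are closed under unions and intersections. Let $E$ consist of the pairs $(u,v)$, $u\ne v$, such that no tight set contains $u$ and omits $v$. A small positive multiple $\xi$ of the counting measure on $E$ satisfies $2\kappa_\xi\le\psi$.

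If $\kappa_\xi(X)=0$, then $X$ is a union of intersections of tight sets. So $X$ is tight and $\nu(X)\le0$. Hence $\delta\nu\le\kappa_\xi$ for some $0<\delta\le1$. Lemma 2.3 gives $0\le\theta\le\xi$ with $\partial\theta=\delta\nu$, and $(\delta\gamma,\theta)$ is an augmenting cycle.

If also $\mu-\gamma\in\mathcal F_\varphi$, then $\nu$ vanishes on tight sets, and hence on the algebra they generate. Repeat the argument using only the arcs of $E$ whose reverse is also in $E$. Now $\kappa_\xi(X)=0$ implies that $X$ is in this algebra, so $\nu(X)=0$. The resulting cycle is reversible because $\theta+\theta^*\le2\xi$.

*The case $\varphi=\kappa_{\alpha',\beta'}$.* By Lemma 2.3 there are flows $\omega$ and $\omega+\sigma$ between $\alpha'$ and $\beta'$ with $\partial\omega=\partial\mu$ and $\partial\sigma=\nu$. Let $\theta$ be the off-diagonal part of $\sigma_++(\sigma_-)^*$. Then $\partial\theta=\nu$, and
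$$\psi(X)=(\beta'-\omega)(X\times X^c)+(\omega-\alpha')(X^c\times X)\ge\kappa_\theta(X).$$
If also $\mu-\gamma\in\mathcal F_\varphi$, choose flows between $\alpha'$ and $\beta'$ with boundaries $\partial\mu\pm\nu$, and write them as $\omega\pm\sigma$. Then both $\beta'-\omega$ and $\omega-\alpha'$ dominate $|\sigma|$, and the same formula gives $\psi\ge\kappa_{\theta+\theta^*}$. ∎

### 3.2. Nonexistence of exchange measures

Fix an atomless probability measure $\lambda$ on $(J,\mathcal B)$. Let $\mathcal S$ be the set of submodular functions satisfying
$$|\varphi(X)-\varphi(X')|\le\lambda(X\triangle X'),\qquad X,X'\in\mathcal B.$$
This inequality already implies boundedness and continuity. It also gives $|x|\le\lambda$ for every base $x$. We equip the convex set $\mathcal S$ with the topology of pointwise convergence. It is a closed subset of $[-1,1]^{\mathcal B}$, hence a compact Hausdorff space.

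The next lemma inserts a Reed–Muller code across a given cut without changing a given quotient. The construction is a form of induction through a linking system [Sch79]. We use the notation of Section 2.3.

**Lemma 3.4** (Lifting). *Let $\varphi\in\mathcal S$, let $\mathcal P=\{P_1,\dots,P_n\}$ be a Borel partition, let $Y$ be a union of classes, and let $k$ be odd. There are $\varphi'\in\mathcal S$ and a Borel map $q\colon J\to V$, with $q(Y)\subseteq A$ and $q(Y^c)\subseteq B$, such that:*

1. *for each base $y$ of $\varphi/\mathcal P$, the measure $\bar y$ that spreads $y_i$ over $P_i$ proportionally to $\lambda$ is a base of $\varphi'$;*
2. $\varphi'/\mathcal P=\varphi/\mathcal P$;
3. $\varphi'(q^{-1}(H))\le1/\sqrt k$ *for every hyperplane $H$.*

*Proof.* Put $w_i=\lambda(P_i)$. Split each $P_i$ into $M$ Borel sets of equal measure. Define $q$ by labeling these sets bijectively with the elements of $A$ if $P_i\subseteq Y$, and with those of $B$ otherwise.

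For a tuple $S=(S_1,\dots,S_n)$ of subsets of $V$ and for $a\in A$, put
$$Z_a(S)=\bigcup_{i:\,a\in S_i}P_i,\qquad W(S)=\bigcup_i\big(P_i\cap q^{-1}(S_i)\big).$$
Regard $S$ as a subset of $\{1,\dots,n\}\times V$. The maps $Z_a$ and $W$ preserve unions and intersections, so
$$F(S)=\frac1M\sum_{a\in A}\varphi(Z_a(S))+\frac1M\sum_iw_i\,c(S_i)$$
is submodular. Define
$$\varphi'(X)=\min_S\big[F(S)+\lambda(X\triangle W(S))\big].$$
By Lemma 2.4, $\varphi'$ satisfies the submodular and Lipschitz inequalities.

Let $y$ be a base of $\varphi/\mathcal P$. Then $|y_i|\le w_i$, so $\bar y$ is well defined and $|\bar y|\le\lambda$. For every $S$,
$$\frac1M\sum_{a\in A}\varphi(Z_a(S))\ge\frac1M\sum_iy_i|S_i\cap A|,$$
whereas
$$\bar y(W(S))=\frac1M\sum_{P_i\subseteq Y}y_i|S_i\cap A|+\frac1M\sum_{P_i\subseteq Y^c}y_i|S_i\cap B|.$$
By Lemma 2.6(1), the two right-hand sides differ by at most $\frac1M\sum_iw_ic(S_i)$. Thus $F(S)\ge\bar y(W(S))$. Since $|\bar y|\le\lambda$, it follows that $\varphi'\ge\bar y$.

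Now let $X$ be a union of classes. Taking $S_i=V$ for $P_i\subseteq X$ and $S_i=\emptyset$ otherwise shows that $\varphi'(X)\le\varphi(X)$. By (2.1), some base $y$ of $\varphi/\mathcal P$ has $\bar y(X)=\varphi(X)$, which gives the opposite inequality. In particular $\varphi'(\emptyset)=\varphi'(J)=0$. This proves that $\varphi'\in\mathcal S$, as well as (1) and (2).

For (3), take $S_i=H$ for all $i$. Then every $Z_a(S)$ is $\emptyset$ or $J$, and $W(S)=q^{-1}(H)$. Hence $\varphi'(q^{-1}(H))\le c(H)/M\le1/\sqrt k$. ∎

Fix a countable algebra $\mathcal Y$ generating $\mathcal B$. For $Y\in\mathcal Y$ and odd $k$, let $\mathcal U(Y,k)$ be the set of $\varphi\in\mathcal S$ for which some Borel map $q\colon J\to\mathbb F_2^k$ satisfies
$$q(Y)\cap q(Y^c)=\emptyset,\qquad\varphi(q^{-1}(H))<\frac2{\sqrt k}\quad\text{for every hyperplane }H. \tag{3.2}$$
For fixed $q$ these are finitely many strict inequalities, so $\mathcal U(Y,k)$ is open. Let $\mathcal U$ be the intersection of all the sets $\mathcal U(Y,k)$.

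We also allow some bases to be prescribed. Let $K$ be a norm-compact, possibly empty, subset of $L^\infty(\lambda)$ whose members satisfy $\int h\,d\lambda=0$ and $\|h\|_\infty\le1/2$. Put
$$\mathcal S_K=\{\varphi\in\mathcal S:\ h\lambda\in\mathsf{bmm}(\varphi)\text{ for all }h\in K\}.$$
This set is closed in $\mathcal S$ and contains $\varphi_0(X)=\min\{\lambda(X),\lambda(X^c)\}$.

**Theorem 3.5** (Nonexistence Theorem). *Every member of $\mathcal U$ is exchange-free, and $\mathcal U\cap\mathcal S_K$ is a dense $G_\delta$ subset of $\mathcal S_K$. In particular, a generic member of $\mathcal S$ is exchange-free.*

*Proof.* Let $\varphi\in\mathcal U$, and let $\xi$ be an exchange measure at a base $x$. Fix $Y\in\mathcal Y$ and an odd $k$, and take $q$ as in (3.2). Let $X=q^{-1}(H)$ for a uniformly random hyperplane $H$. The sets $X$ and $X^c$ have the same distribution, so $\mathbb E\,x(X)=0$. By Lemma 2.6(3) and (3.1),
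$$\tfrac14\,\xi(Y\times Y^c)\le\mathbb E\,\kappa_\xi(X)\le\mathbb E\,\varphi(X)<\frac2{\sqrt k}. \tag{3.3}$$
Letting $k\to\infty$ gives $\xi(Y\times Y^c)=0$. The countably many sets $Y\times Y^c$ cover the complement of the diagonal, so $\xi=0$.

By Baire's theorem, it remains to show that each $\mathcal U(Y,k)\cap\mathcal S_K$ is dense in $\mathcal S_K$. Let $\varphi\in\mathcal S_K$, let $X_1,\dots,X_\ell\in\mathcal B$, and let $0<\delta<1/\sqrt k$. Since $K$ is compact, there is a finite Borel partition $\mathcal P$ such that $Y,X_1,\dots,X_\ell$ are unions of classes and each $h\in K$ is within $\delta/4$ of a function constant on classes. The conditional expectation $h_{\mathcal P}$ then satisfies $\|h-h_{\mathcal P}\|_\infty\le\delta/2$.

Take $\varphi'$ and $q$ from Lemma 3.4, and put
$$\varphi''=(1-\delta)\varphi'+\delta\varphi_0\in\mathcal S.$$
Then $|\varphi''(X_j)-\varphi(X_j)|\le\delta$ for all $j$, and $\varphi''$ satisfies (3.2).

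To see that $\varphi''\in\mathcal S_K$, write each $h\in K$ as
$$h=(1-\delta)h_{\mathcal P}+\delta g,\qquad g=h_{\mathcal P}+(h-h_{\mathcal P})/\delta.$$
Lemma 3.4(1) gives $h_{\mathcal P}\lambda\le\varphi'$. Since $\|g\|_\infty\le1$ and $\int g\,d\lambda=0$, we also have $g\lambda\le\varphi_0$. Hence $h\lambda\le\varphi''$. As $\delta$ can be arbitrarily small, density follows. ∎

**Corollary 3.6.** *There is a symmetric $\varphi\in\mathcal U$ such that $\mathsf{bmm}(\varphi)$ is infinite-dimensional and $\varphi(X)>0$ whenever $0<\lambda(X)<1$.*

*Proof.* Enumerate $\mathcal Y$ as $Y_1,Y_2,\dots$, and let
$$K=\{0\}\cup\{\pm2^{-j}(\mathbf 1_{Y_j}-\lambda(Y_j)):j\ge1\}.$$
Choose $\varphi_1\in\mathcal U\cap\mathcal S_K$ and set $\varphi(X)=\frac12(\varphi_1(X)+\varphi_1(X^c))$. Then $\varphi\in\mathcal S_K$ because $K=-K$, and $\varphi\in\mathcal U$ because complements of hyperplanes are hyperplanes. The bases $h\lambda$, $h\in K$, span an infinite-dimensional space.

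If $\varphi(X)=0$, then $\lambda(X\cap Y)=\lambda(X)\lambda(Y)$ for all $Y\in\mathcal Y$, and hence for all $Y\in\mathcal B$. Taking $Y=X$ gives $\lambda(X)\in\{0,1\}$. ∎

For this function, no nontrivial set is tight at the base $0$. On a finite ground set, that would make every pair of points an exchange arc.

**Remark 3.7.** The theorem survives if each subflow is allowed its own step length. Let $\varphi\in\mathcal U$ and let $\xi\ge0$ vanish on the diagonal. Assume only that, for each $0\le\theta\le\xi$, some positive multiple of $\partial\theta$ is a difference of two bases. Then the closed, convex, symmetric sets
$$\big\{h\in L^\infty(\xi):\ |\partial(h\xi)(X)|\le m(\varphi(X)+\varphi(X^c))\text{ for all }X\big\},\qquad m\ge1,$$
cover $L^\infty(\xi)$. By Baire's theorem, one of them contains a ball about $0$. Taking $h$ proportional to $\mathbf 1_{X\times X^c}$ gives $\kappa_\xi(X)\le C(\varphi(X)+\varphi(X^c))$, with $C$ independent of $X$. The argument of (3.3) again yields $\xi=0$.

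### 3.3. Failure of the cycle criteria

**Theorem 3.8.** *There is a submodular network system, with capacities supported on a perfect matching, such that the set of feasible flows is infinite-dimensional and symmetric about $0$, but no feasible flow has an augmenting cycle. Both (E) and (O) fail for this system.*

*Proof.* Take $\varphi$ from Corollary 3.6. Let $J'=J\times\{0,1\}$, and write $X_0,X_1\subseteq J$ for the two sections of $X\subseteq J'$. For a signed measure $x$ on $J$, let $\iota(x)$ be its image under $u\mapsto((u,0),(u,1))$. Define
$$\varphi'(X)=\varphi(X_0)+\varphi(X_1),\qquad\beta=\iota(\lambda),\qquad\alpha=-\beta.$$
The flows between $\alpha$ and $\beta$ are the flows $\iota(x)$ with $|x|\le\lambda$. They satisfy $\partial\iota(x)(X)=x(X_0)-x(X_1)$. Therefore
$$\mathcal F_{\varphi'}=\{\iota(x):x\in\mathsf{bmm}(\varphi)\},$$
which is infinite-dimensional and symmetric about $0$.

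Suppose that $(\gamma,\theta)$ is an augmenting cycle at $\iota(x)$. By (3.1),
$$\kappa_\theta(X)\le(\varphi-x)(X_0)+(\varphi+x)(X_1).$$
The right-hand side vanishes for $X=J\times\{0\}$ and for $X=J\times\{1\}$, so $\theta$ has no mass between the two layers. Its restrictions to the layers are exchange measures of $\varphi$ at $x$ and $-x$. Thus $\theta=0$, and so $\partial\gamma=0$. But $\gamma=\iota(z)$ for some $z$, and $\partial\iota(z)=0$ forces $z=0$. This is a contradiction.

The zero flow is not extreme, so (E) fails. For (O), choose a base $x$ and a set $Y$ with $x(Y)<0$. Let $v$ be the indicator of the matching arcs over $Y$. Then $\iota(x)$ has negative cost, so the zero flow is not optimal. ∎

## 4. Finite exchange graphs and their mass

The construction above uses a function on $2^k$ points whose exchange measures are smaller than its bases by a factor of order $\sqrt k$. We now show that no larger loss is possible. The main step concerns a single cut.

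**Lemma 4.1.** *Let $|J|=n\ge2$, let $\rho$ be submodular, and let $\nu,-\nu\in\mathsf{bmm}(\rho)$. Suppose that $Y\subseteq J$ satisfies $\rho(Y)=\rho(Y^c)=\nu(Y)=m$. Then there is a flow $\theta\ge0$, supported on $Y\times Y^c$, with*
$$\kappa_{\theta+\theta^*}\le\rho\qquad\text{and}\qquad\|\theta\|\ge\frac m{100\sqrt{\ln n}}.$$

*Proof.* We may assume that $m>0$. By (2.1) and the hypotheses,
$$\hat\rho(f)\ge|\nu(f)|\ge0\quad(f\in\mathbb R^J),\qquad\hat\rho(t\mathbf 1_Y)=|t|m\quad(t\in\mathbb R). \tag{4.1}$$

*Duality.* Write $d_X(u,v)=|\mathbf 1_X(u)-\mathbf 1_X(v)|$. Let $D$ be the maximum of $\|\theta\|$ over all $\theta\ge0$ on $Y\times Y^c$ such that
$$\kappa_{\theta+\theta^*}(X)=\sum_{u\in Y,\,v\notin Y}\theta(u,v)\,d_X(u,v)\le\rho(X)\qquad\text{for all }X\subseteq J.$$
This linear program is feasible and bounded. By duality, there are weights $y_X\ge0$ with
$$\sum_Xy_X\rho(X)=D,\qquad\sum_Xy_X\,d_X(u,v)\ge1\quad\text{for all }(u,v)\in Y\times Y^c.$$

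*Random cuts.* Put $T=32\ln n$ and $s=\sqrt{3\ln n}$. Independently for each $X$, take a Poisson number of copies of $X$ with mean $Ty_X$. List all the copies as $X_1,\dots,X_N$, and attach to them independent variables $a_i$, uniform on $[-1,1]$. Define
$$f=\sum_i(2+a_i)\mathbf 1_{X_i},\qquad g=\sum_ia_i\mathbf 1_{X_i},\qquad\tau_i=\frac{1-a_i^2}2.$$
Both $f$ and $f+g$ have nonnegative coefficients of mean $2$. Subadditivity and homogeneity give
$$\mathbb E\,\hat\rho(f)\le2TD,\qquad\mathbb E\,\hat\rho(f+g)\le2TD. \tag{4.2}$$

Let $\mathcal E$ be the event that
$$\sum_i\tau_i\,d_{X_i}(u,v)\ge s^2\qquad\text{for all }(u,v)\in Y\times Y^c.$$
For a fixed pair, the number of indices with $d_{X_i}(u,v)=1$ and $|a_i|\le1/2$ is Poisson, with some mean $L\ge16\ln n$. By the Chernoff bound, it is less than $L/2$ with probability at most $e^{-L/8}\le n^{-2}$. Each such index has $\tau_i\ge3/8$, and there are at most $n^2/4$ pairs. Hence $\mathbb P(\mathcal E)\ge3/4$.

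*Integration by parts.* Fix $\varepsilon>0$ and take $\Phi$ and $Q$ from Lemma 2.5. The expectations below are finite, since the first two derivatives of $\Phi$ are bounded and $\mathbb EN<\infty$. The formula for $Q_h$ shows that, on $\mathcal E$,
$$s^2\,Q_h(\mathbf 1_Y)\le\sum_i\tau_i\,Q_h(\mathbf 1_{X_i})\qquad\text{for every }h\in\mathbb R^J. \tag{4.3}$$
The right-hand side is nonnegative also outside $\mathcal E$.

Put $h_t=f+t\mathbf 1_Y$. If $a$ is uniform on $[-1,1]$ and $p$ is smooth, then
$$\mathbb E\Big[\frac{1-a^2}2\,p'(a)\Big]=\mathbb E[a\,p(a)].$$
Condition on the list of sets and on all $a_j$ with $j\ne i$. Apply the identity to $p(a_i)=\langle\nabla\Phi(h_t),\mathbf 1_{X_i}\rangle$, whose derivative is $Q_{h_t}(\mathbf 1_{X_i})$. Summing over $i$ and using convexity, we obtain
$$\mathbb E\sum_i\tau_i\,Q_{h_t}(\mathbf 1_{X_i})=\mathbb E\langle\nabla\Phi(h_t),g\rangle\le\mathbb E\big[\Phi(h_t+g)-\Phi(h_t)\big].$$
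By (4.1), $\Phi(h_t)\ge-\varepsilon$ and $\Phi(h_t+g)\le\hat\rho(f+g)+|t|m+\varepsilon$. Together with (4.2), this gives
$$\mathbb E\sum_i\tau_i\,Q_{h_t}(\mathbf 1_{X_i})\le2TD+|t|m+2\varepsilon. \tag{4.4}$$

*Comparison.* Consider the second difference
$$\Gamma=\Phi(h_s)+\Phi(h_{-s})-2\Phi(f)=\int_{-s}^s(s-|t|)\,Q_{h_t}(\mathbf 1_Y)\,dt.$$
By (4.3) and (4.4),
$$\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\le\frac1{s^2}\int_{-s}^s(s-|t|)(2TD+|t|m+2\varepsilon)\,dt=2TD+\frac{sm}3+2\varepsilon.$$
On the other hand, (4.1) gives
$$\Gamma\ge\nu(h_s)-\nu(h_{-s})-2\hat\rho(f)-4\varepsilon=2sm-2\hat\rho(f)-4\varepsilon.$$
Since $\mathbb P(\mathcal E)\ge3/4$ and $\hat\rho(f)\ge0$, it follows from (4.2) that
$$\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\ge\tfrac32sm-4TD-4\varepsilon.$$
Letting $\varepsilon\to0$ in the two bounds yields $\frac76sm\le6TD$. Therefore
$$D\ge\frac{7\sqrt3}{1152}\cdot\frac m{\sqrt{\ln n}}\ge\frac m{100\sqrt{\ln n}}.\qquad∎$$

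**Theorem 4.2** (Exchange Theorem). *Let $|J|=n\ge2$.*

1. *Let $\varphi$ be submodular and let $x+\nu,\,x-\nu\in\mathsf{bmm}(\varphi)$. There is a flow $\theta\ge0$ such that $\theta^1\le\nu_+$, $\theta^2\le\nu_-$, the flow $\theta+\theta^*$ is an exchange graph at $x$, and*
$$\|\theta\|\ge\frac{\nu_+(J)}{100\sqrt{\ln n}}.$$
2. *There are a symmetric submodular function $\varphi$ and a nonzero $\nu$ with $\pm\nu\in\mathsf{bmm}(\varphi)$ such that, whenever $\theta\ge0$ and $\theta+\theta^*$ is an exchange graph at some base,*
$$\|\theta\|\le\frac{3\,\nu_+(J)}{\sqrt{\ln n}}.$$

*Proof.* (1) Put $\psi=\varphi-x$, so that $\psi(X)\ge|\nu(X)|$ for all $X$. Let $w=|\nu|$ and define
$$\rho(X)=\min_{Z\subseteq J}\big[\psi(Z)+w(X\triangle Z)\big].$$
Each term is at least $|\nu(Z)|+w(X\triangle Z)\ge|\nu(X)|$. The choices $Z=X$ and $Z=\emptyset$ then give
$$|\nu(X)|\le\rho(X)\le\min\{\psi(X),w(X)\}.$$
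With Lemma 2.4, this shows that $\rho$ is submodular and $\pm\nu\in\mathsf{bmm}(\rho)$. For $Y=\{u:\nu(\{u\})>0\}$ it also shows that
$$\rho(Y)=\rho(Y^c)=\nu(Y)=\nu_+(J).$$

Take $\theta$ from Lemma 4.1. Since $\kappa_{\theta+\theta^*}\le\rho\le\psi$, the flow $\theta+\theta^*$ is an exchange graph at $x$. On singletons, the inequality $\kappa_{\theta+\theta^*}\le w$ reads $\theta^1+\theta^2\le w$. As $\theta$ is supported on $Y\times Y^c$, this gives $\theta^1\le\nu_+$ and $\theta^2\le\nu_-$.

(2) Let $k$ be the largest odd integer with $2^k\le n$, so that $\log_2n<k+2\le3k$. Regard $V=\mathbb F_2^k$ as a subset of $J$, and put
$$\varphi(X)=c(X\cap V),\qquad\nu(X)=|X\cap A|-|X\cap B|.$$
Then $\nu_+(J)=M$, and $\pm\nu$ are bases by Lemma 2.6(1).

Let $\theta+\theta^*$ be an exchange graph at some base. Averaging (3.1) over $X$ and $X^c$ gives $\kappa_{\theta+\theta^*}\le\varphi$. In particular, no arc of $\theta$ meets $J\setminus V$. For a random hyperplane $H$, Lemma 2.6 now gives
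$$\tfrac12\|\theta\|\le\mathbb E\,\kappa_{\theta+\theta^*}(H)\le M/\sqrt k.$$
Hence $\|\theta\|\le2\sqrt{3\ln2}\;M/\sqrt{\ln n}\le3M/\sqrt{\ln n}$. ∎

**Example 4.3.** It matters that the perturbation is two-sided. Let $m\ge2$, and consider the real $m\times m$ matrix with zeros on the diagonal and ones elsewhere. Let $J=R\sqcup C$ consist of its rows $r_i$ and columns $c_i$. Define $\varphi(X)$ as the rank of the submatrix with rows $X\cap R$ and columns $C\setminus X$. This function is submodular [Sch79]. Since the matrix is invertible, both $0$ and $\nu(X)=|X\cap R|-|X\cap C|$ are bases.

Let $\theta$ be an exchange measure at $0$ supported on $R\times C$. The set $\{r_i\}\cup(C\setminus\{c_i\})$ has value $0$, so $\theta(r_i,c_i)=0$. Every set $\{r_i,c_i:i\in I\}$ has value at most $1$. Averaging over all $I$ gives $\|\theta\|\le4$, although $\nu_+(J)=n/2$.

## 5. Applications

### 5.1. Cut functions below a symmetric submodular function

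By (2.1), a submodular function on a finite set is the maximum of the measures below it. For symmetric functions, we can now say how much is lost when undirected cut functions are used instead.

**Corollary 5.1.** *Let $\varphi$ be a symmetric submodular function on $n\ge2$ points. For every set $Y$ there is a weighted undirected graph $\xi=\xi^*\ge0$ with*
$$\kappa_\xi\le\varphi\qquad\text{and}\qquad\kappa_\xi(Y)\ge\frac{\varphi(Y)}{100\sqrt{\ln n}}.$$
*Thus $\varphi$ is within a factor $100\sqrt{\ln n}$ of a pointwise maximum of undirected cut functions. No factor smaller than $\frac13\sqrt{\ln n}$ works for all $\varphi$.*

*Proof.* By (2.1), some base $\nu$ has $\nu(Y)=\varphi(Y)$. By symmetry, $-\nu$ is a base and $\varphi(Y^c)=\varphi(Y)$. Apply Lemma 4.1 with $\rho=\varphi$, and set $\xi=\theta+\theta^*$.

For sharpness, take the function of Theorem 4.2(2), for which $\varphi(A)=M$. Let $\xi$ be a loopless undirected graph with $\kappa_\xi\le\varphi$. Applying that theorem to $\theta=\xi/2$ gives $\kappa_\xi(A)\le\|\xi\|/2\le3M/\sqrt{\ln n}$. ∎

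### 5.2. Exchange graphs of finite quotients

Let $\varphi$ be a symmetric submodular function on a standard Borel space. For $Y\in\mathcal B$ and $n\ge2$, define
$$e_n(\varphi,Y)=\inf_{\mathcal P}\ \max_\xi\ \kappa_\xi(Y).$$
Here $\mathcal P$ ranges over Borel partitions with at most $n$ classes such that $Y$ is a union of classes, and $\xi$ ranges over exchange graphs of $\varphi/\mathcal P$ at $0$. After its loops are deleted, the projection of an exchange graph of $\varphi$ is an exchange graph of $\varphi/\mathcal P$. So $e_n(\varphi,Y)$ is the best upper bound on the exchange mass across $Y$ that a partition into $n$ classes can certify.

**Corollary 5.2.** *Every symmetric submodular function $\varphi$ satisfies*
$$e_n(\varphi,Y)\ge\frac{\varphi(Y)}{100\sqrt{\ln n}}.$$
*The function of Corollary 3.6 also satisfies $e_n(\varphi,Y)\le7/\sqrt{\ln n}$ for all $Y\in\mathcal B$ and $n\ge2$. For this function, $e_n(\varphi,Y)$ therefore has exact order $1/\sqrt{\log n}$ whenever $0<\lambda(Y)<1$.*

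*Proof.* The lower bound is Corollary 5.1 applied to $\varphi/\mathcal P$.

For the upper bound we may assume $n\ge4$, since $e_n(\varphi,Y)\le\varphi(Y)\le1/2$. Let $k$ be the largest odd integer with $2^{k+1}\le n$, so that $\log_2n<4k$. Given $\varepsilon>0$, choose $Y'\in\mathcal Y$ with $\lambda(Y\triangle Y')<\varepsilon$. Take $q$ as in (3.2) for $Y'$ and $k$. The partition $\mathcal P$ generated by $Y$ and the fibers of $q$ has at most $n$ classes, and $Y'$ is a union of classes.

Let $\xi$ be an exchange graph of $\varphi/\mathcal P$ at $0$. By the symmetry of $\xi$ and Lemma 2.6(3),
$$\kappa_\xi(Y')\le2\,\mathbb E\,\kappa_\xi(q^{-1}(H))<4/\sqrt k.$$
Since $\kappa_\xi(Y\triangle Y')\le\varphi(Y\triangle Y')<\varepsilon$, we get
$$\kappa_\xi(Y)\le\kappa_\xi(Y')+\kappa_\xi(Y\triangle Y')<\frac4{\sqrt k}+\varepsilon\le\frac7{\sqrt{\ln n}}+\varepsilon.\qquad∎$$

Theorem 4.2 controls the total mass that is exchanged. It does not guarantee that the same fraction of $\nu$ is exchanged at every point, and we have not determined the optimal order under this stronger requirement.

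**Question 5.3.** Is there an absolute constant $t>0$ such that the flow $\theta$ in Theorem 4.2(1) can always be replaced by a flow $\theta\ge0$ with $\partial\theta=t\nu/\sqrt{\ln n}$ and with $\theta+\theta^*$ an exchange graph at $x$?
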